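\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[Divergence of the stochastic PPA]{The stochastic proximal point algorithm can diverge when only the expected risk is convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\v{c}\'ak proved that the stochastic proximal point algorithm converges in locally compact Hadamard spaces if the sampled functions are convex and satisfy a growth condition, a minimizer exists, and the step sizes $\lam_i$ are square summable but not summable. We assume instead that the samples are weakly convex with a convex expectation, and show that the critical summability exponent drops from $2$ to $3/2$. Convergence persists if $\sum\lam_i^{3/2}<\infty$. For $\lam_i=i^{-\beta}$ with $1/2<\beta<2/3$, we construct a problem with two Lipschitz functions on the plane for which the stochastic subgradient method converges almost surely, while the proximal iterates are almost surely unbounded. For square summable steps with $1/\lam_{i+1}-1/\lam_i\to0$, the condition $\sum\lam_i^{3/2}<\infty$ is also necessary. Whenever it fails, there is a problem on a three-dimensional Hadamard space whose iterates, with positive probability, escape to infinity and stay bounded away from the set of minimizers.
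\end{abstract}

\maketitle

\section{Introduction}

Let $(\hs,d)$ be a locally compact Hadamard space, for instance Euclidean space, and let $(S,\mu)$ be a probability space. We consider the minimization of an expected risk
\[
F(x):=\int_S f(x,\xi)\,\mathrm{d}\mu(\xi),\qquad x\in\hs,
\]
where $f\colon\hs\times S\to\R$ and each $f(x,\cdot)$ is integrable. The stochastic proximal point algorithm (PPA) uses the resolvents of the marginal functions $f(\cdot,\xi)$,
\[
J_\lam^\xi x:=\argmin_{y\in\hs}\Big[f(y,\xi)+\frac1{2\lam}d(x,y)^2\Big].
\]

\begin{alg}
Given a bounded sequence of step sizes $\lam_i>0$, independent samples $\xi_i$ from $\mu$ and a point $x_0\in\hs$, put
\begin{equation}\label{eq:sppa}
x_i:=J_{\lam_i}^{\xi_i}x_{i-1},\qquad i\ge1.
\end{equation}
\end{alg}

M.~Ba\v{c}\'ak \cite{bacak} introduced the growth condition
\begin{equation}\label{eq:growth}
f(x,\xi)-f(y,\xi)\le L(\xi)\,[1+d(x,p)]\,d(x,y),\qquad x,y\in\hs,\ \xi\in S,
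\end{equation}
where $p\in\hs$ and $L\in L^2(\mu)$. He proved that $(x_i)$ converges almost surely to a minimizer of $F$ if one exists, the marginal functions are convex and satisfy \eqref{eq:growth}, $\sum\lam_i=\infty$ and $\sum\lam_i^2<\infty$. He also argued that the implicit method \eqref{eq:sppa} is a stronger tool than the explicit method of H.~Robbins and S.~Monro \cite{rm}, because it is more stable.

In one respect the explicit method asks for less. With the same step sizes it needs only $F$ to be convex, since it sees the marginal functions through an unbiased estimate of a subgradient of $F$. Convex averages of nonconvex functions arise, for example, in regression with noisy covariates \cite{lw}; see also \cite{ss}. We ask how far Ba\v{c}\'ak's theorem extends in this direction. Call a problem \emph{admissible} for the step sizes $(\lam_i)$ if
\begin{enumerate}
\item every $f(\cdot,\xi)$ is $\rho$-weakly convex, where $\rho\sup_i\lam_i\le\frac12$,
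\item the growth condition \eqref{eq:growth} holds,
\item $F$ is convex and its set of minimizers $\Min F$ is nonempty.
\end{enumerate}
The first condition makes the resolvents well defined.

The answer is governed by the series $\sum\lam_i^{3/2}$. If it converges and $\sum\lam_i=\infty$, a short modification of Ba\v{c}\'ak's proof gives convergence for all admissible problems (Theorem~\ref{thm:conv}). Our main results are two constructions showing that this loss in the exponent is unavoidable.

The first (Theorem~\ref{thm:plane}) applies to every nonincreasing square summable sequence with $\sup_i i^{2/3}\lam_i=\infty$. It gives an admissible problem with two Lipschitz marginal functions on $\R^2$ for which the stochastic subgradient method converges almost surely, while the stochastic PPA is almost surely unbounded from every starting point.

The second (Theorem~\ref{thm:main}) applies to every square summable sequence with $\sum\lam_i^{3/2}=\infty$ that satisfies the regularity condition of B.~Polyak and A.~Juditsky~\cite{pj},
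\begin{equation}\label{eq:pj}
1/\lam_{i+1}-1/\lam_i\to0.
\end{equation}
It gives an admissible problem on a three-dimensional Hadamard space whose iterates, with positive probability, are unbounded and do not approach $\Min F$. Hence, among square summable sequences satisfying \eqref{eq:pj}, the condition $\sum\lam_i^{3/2}<\infty$ is necessary and sufficient (Corollary~\ref{cor:iff}). For $\lam_i=i^{-\beta}$, the range $\frac12<\beta\le1$ of \cite{bacak} shrinks exactly to $\frac23<\beta\le1$. We do not know whether divergence at the endpoint $\beta=\frac23$ can occur in Euclidean space.

We now turn to earlier work. The algorithm goes back to D.~Bertsekas \cite{bertsekas}. For convex marginal functions, N.~Pischke \cite{pischke1} removed local compactness from Ba\v{c}\'ak's theorem and obtained weak convergence. He also showed that square integrability of the Lipschitz constants cannot be weakened to integrability \cite{pischke2}. Rates under regularity assumptions are due to Pischke and T.~Powell \cite{pp}. In $\R^d$, the superior stability of the implicit method on convex problems was studied by P.~Toulis and E.~Airoldi \cite{ta} and by H.~Asi and J.~Duchi \cite{ad1}, who allow subgradients of arbitrarily fast growth. For weakly convex marginal functions, D.~Davis and D.~Drusvyatskiy \cite{dd} proved the same rate of approach to stationarity for the implicit and the explicit method, and Asi and Duchi \cite{ad2} proved stability results for coercive objectives. Our objectives are not coercive. As far as we know, the literature contains no example of this kind in which the explicit method converges and the implicit one diverges with the same steps.

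Both constructions use the following mechanism. One marginal function pushes the iterate off the floor of a valley, and the other returns it. At height of order $\lam$ the two functions carry opposite ripples of amplitude $\lam$ and wavelength $\sqrt\lam$, which weak convexity just permits. The ripples cancel in $F$, so they give an explicit step no drift. An implicit step evaluates the gradient at the point of arrival, and the returning steps mostly arrive on the floor, where there are no ripples. Two rows of ripples, a quarter period apart, then move the iterate along the valley by order $\lam^{3/2}$ per step. The general idea of extracting directed motion from unbiased forces by two phase-shifted periodic structures comes from the physics of ratchets \cite{buttiker,reimann}.

\section{Preliminaries}

Standard references on Hadamard spaces are \cite{book,bh}. A locally compact Hadamard space is separable and its closed balls are compact. A function $h\colon\hs\to\R$ is \emph{$\rho$-weakly convex} if $t\mapsto h(\gamma(t))+\rho t^2/2$ is convex for every unit speed geodesic $\gamma$. By \eqref{eq:growth}, the marginal functions and $F$ are continuous. We write $\cf_i:=\sigma(\xi_1,\dots,\xi_i)$ and $t_+:=\max\{t,0\}$.

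Replacing $f$ by $cf$ and $\lam_i$ by $\lam_i/c$, where $c>0$, changes neither the iterates nor admissibility. It also preserves all our hypotheses on the steps. \emph{In the proofs we therefore assume $\lam_i\le\frac14$.}

\begin{lem}\label{lem:res}
Let $h$ be continuous and $\rho$-weakly convex, and let $\lam\rho<1$. Then $\Phi:=h+d(x,\cdot)^2/(2\lam)$ has a unique minimizer $x^+$, and
\[
(1-\lam\rho)\,d(x^+,z)^2\le2\lam\,[\Phi(z)-\Phi(x^+)],\qquad z\in\hs.
\]
\end{lem}
\begin{proof}
The function $\Phi$ is strongly convex with modulus $1/\lam-\rho$, so it has a unique minimizer \cite[Section~2.2]{book}. Strong convexity along the geodesic from $x^+$ to $z$ gives
\[
\Phi(x^+)\le(1-t)\Phi(x^+)+t\Phi(z)-\tfrac12(1/\lam-\rho)t(1-t)d(x^+,z)^2 .
\]
Subtract $\Phi(x^+)$, divide by $t$ and let $t\to0$.
\end{proof}

\begin{thm}[Robbins--Siegmund]\label{thm:rs}
Let $V_i,Z_i\ge0$ be $\cf_i$-measurable random variables, and let $a_i\ge0$ be numbers with $\sum a_i<\infty$. If
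\[
\E[V_i\mid\cf_{i-1}]\le(1+a_i)V_{i-1}-Z_{i-1}+a_i,\qquad i\ge1,
\]
then almost surely $(V_i)$ has a finite limit and $\sum Z_i<\infty$.
\end{thm}
\begin{proof}
This is a special case of \cite[Theorem~1]{rs}.
\end{proof}

\section{Convergence theorem}

Lemma~\ref{lem:res}, applied with a minimizer as the point $z$, loses a factor of about $1+\lam_i\rho$ in each step, and the product of these factors diverges. We therefore take $z$ only a short way along the geodesic towards the minimizer. This is a familiar device; see for instance \cite{nesterov}. The rest of the proof follows \cite{bacak}.

\begin{thm}[Convergence]\label{thm:conv}
Assume that
\begin{enumerate}
\item the problem is admissible,
\item $\sum\lam_i=\infty$ and $\sum\lam_i^{3/2}<\infty$.
\end{enumerate}
Then the sequence \eqref{eq:sppa} converges almost surely to a random point of $\Min F$.
\end{thm}
\begin{proof}
Fix $y\in\Min F$, $x\in\hs$ and $\lam=\lam_i$. Put $R:=d(x,y)$, $\theta:=\sqrt\lam$, $x^+:=J_\lam^\xi x$ and $\Lambda:=L(\xi)[1+d(x,p)]$. Let $z$ be the point of the geodesic from $x$ to $y$ with $d(x,z)=\theta R$. By \eqref{eq:growth},
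\[
2\lam[f(x,\xi)-f(x^+,\xi)]\le\lam^2\Lambda^2+d(x,x^+)^2 .
\]
Together with Lemma~\ref{lem:res} this gives
\[
(1-\lam\rho)\,d(x^+,z)^2\le\theta^2R^2-2\lam[f(x,\xi)-f(z,\xi)]+\lam^2\Lambda^2 .
\]
We integrate in $\xi$. Since $F(x)-F(z)\ge\theta[F(x)-\min F]\ge0$ and $1\le(1-\lam\rho)^{-1}\le1+2\lam\rho\le2$, we obtain
\[
\E\,d(x^+,z)^2\le(1+2\lam\rho)\theta^2R^2-2\lam\theta[F(x)-\min F]+2\lam^2\E\Lambda^2 .
\]
The triangle inequality and the convexity of the square yield
\[
d(x^+,y)^2\le\big(d(x^+,z)+(1-\theta)R\big)^2\le\theta^{-1}d(x^+,z)^2+(1-\theta)R^2 .
\]
Moreover, $\E\Lambda^2$ is at most $1+R^2$ times a constant depending on $y$. Hence there is $C_y$ such that
\begin{equation}\label{eq:fejer}
\E[d(x_i,y)^2\mid\cf_{i-1}]\le(1+a_i)\,d(x_{i-1},y)^2-2\lam_i[F(x_{i-1})-\min F]+a_i
\end{equation}
with $a_i=C_y\lam_i^{3/2}$.

Apply Theorem~\ref{thm:rs} for all $y$ in a countable dense subset of $\Min F$. Almost surely, $d(x_i,y)$ converges for all these $y$, and hence for all $y\in\Min F$. Also $\liminf F(x_i)=\min F$ almost surely, because $\sum\lam_i=\infty$. By compactness, a subsequence of $(x_i)$ converges to some $x\in\Min F$. As $d(x_i,x)$ converges, the whole sequence converges to $x$.
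\end{proof}

\section{A ratchet}

From now on $S=\{0,1\}$ with the uniform measure, and $f_\xi:=f(\cdot,\xi)$. This section treats a model common to both constructions. In it, $y$ is the height above the valley floor in units of the step size. The variable $s$ is the phase of the ripples, and it is frozen.

Fix a smooth function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Put
\[
H(s,y):=(y-1)\chi(y-1)\cos s+(y-2)\chi(y-2)\sin s .
\]
Fix a smooth convex function $\psi$ that vanishes on $(-\infty,\frac12]$, is affine on $[3,\infty)$, and satisfies $\psi''\ge2+\sup|\partial_y^2H|$ on $[\frac34,\frac94]$. The trigonometric polynomial
\[
P(s):=-\tfrac12\big(\psi'(1)+\cos s\big)\sin s+\tfrac14\big(\psi'(1)+\psi'(2)+\cos s+\sin s\big)\cos s
\]
has mean value $\frac18$, so $Q(s):=2\int_0^s(P(t)-\frac18)\,\mathrm{d}t$ is periodic. For $0<\eta\le1$ with $\eta\sup|Q|\sup|\chi''|\le1$, define
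\[
G_\xi(s,y)=G_\xi^\eta(s,y):=\psi(y)+(2\xi-1)\big[H(s,y)+\eta Q(s)\chi(y-1)\big].
\]
Outside the strip $\frac34\le y\le\frac94$ we have $G_\xi=\psi$, and inside it $\partial_y^2G_\xi\ge1$. Consequently there is $C_0\ge1$, independent of $\eta$, such that the following hold.
\begin{itemize}
\item[(G1)] $G_\xi$ vanishes for $y\le\frac12$ and is convex and nondecreasing in $y$. Also $G_0+G_1=2\psi$.
\item[(G2)] The first and second partial derivatives of $G_\xi$, and the function $G_\xi-y\,\partial_yG_\xi$, are bounded by $C_0$ in absolute value.
\item[(G3)] The second derivative of $G_\xi$ in a direction $(a,b)$ is at least $-C_0a^2$.
\item[(G4)] $|\partial_sG_\xi(s,y)|\le C_0(\dist(y,\mathbb Z)+\eta)$, and $\partial_sG_\xi=0$ for $y\ge\frac94$.
\end{itemize}
To obtain (G3) inside the strip, complete the square in $b$.

Let $K\ge4$ be an even integer, and put $c_1:=1$ and $c_0:=-K$. Define
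\[
W_n:=\#\{i\le n:\xi_i=1\}-\tfrac K2\,\#\{i\le n:\xi_i=0\},\qquad\tau:=\min\{n\ge1:W_n\le0\}.
\]
We call $(\xi_1,\dots,\xi_\tau)$ a \emph{cycle}. The time $\tau$ is nonincreasing in $K$. For $K=4$ it has an exponential tail, since $W$ then has drift $-\frac12$. Thus $\E\tau^4$ is bounded uniformly in $K$. The samples following a finite stopping time split into independent, identically distributed cycles, which are independent of the past.

\begin{lem}\label{lem:return}
Let $a>0$, $t_i\in[a,2a]$, $v_0=0$ and $0\le v_i\le(v_{i-1}+t_ic_{\xi_i})_+$ for $1\le i\le\tau$. Then $v_i\le2a\tau$ for these $i$, and $v_\tau=0$.
\end{lem}
\begin{proof}
For $i\le\tau$ we have $t_ic_{\xi_i}\le2a(W_i-W_{i-1})$ and $W_{i-1}\ge0$. By induction, $v_i\le2a(W_i)_+$.
\end{proof}

Given $s\in\R$, define $y_0:=0$ and $y_i\ge0$ by
\begin{equation}\label{eq:model}
y_i+\eta\,\partial_yG_{\xi_i}(s,y_i)=(y_{i-1}+c_{\xi_i})_+ .
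\end{equation}
As a function of $y_i$, the left-hand side vanishes at $0$ and has derivative at least $1$. So the solution exists and is unique. The displacement along the valley during one cycle is modelled by
\[
D(s):=-\eta\sum_{i=1}^\tau\partial_sG_{\xi_i}(s,y_i).
\]

\begin{lem}\label{lem:drift}
There exist $K$ and $\eta_0\in(0,\frac1{16C_0}]$ such that $\E D(s)\ge\eta^2/10$ for all $s\in\R$ and $0<\eta\le\eta_0$.
\end{lem}
\begin{proof}
Assume $C_0\eta\le\frac1{16}$. Define integers by $q_0:=0$ and $q_i:=(q_{i-1}+c_{\xi_i})_+$. By induction,
\begin{equation}\label{eq:lattice}
0\le q_i-y_i\le C_0\eta i .
\end{equation}

We first compute the terms $i=1,2$ of $D(s)$. If $\xi_1=1$, then $|y_1-1|\le\frac18$, and \eqref{eq:model} gives
\[
y_1-1=-\eta\big(\psi'(1)+\cos s\big)+O(\eta^2).
\]
If also $\xi_2=1$, then $|y_2-2|\le\frac18$ and
\[
y_2-2=-\eta\big(\psi'(1)+\psi'(2)+\cos s+\sin s\big)+O(\eta^2).
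\]
The errors are uniform in $s$. The corresponding terms of $D(s)$ are
\[
d_1=\eta(y_1-1)\sin s-\eta^2Q'(s),\qquad d_2=-\eta(y_2-2)\cos s .
\]
A sample $0$ in the first or second place ends the cycle at height $0$ and contributes nothing. The terms $i=1,2$ therefore have total expectation
\[
\tfrac12d_1+\tfrac14d_2=\eta^2\big(P(s)-\tfrac12Q'(s)\big)+O(\eta^3)=\tfrac18\eta^2+O(\eta^3).
\]

For the other terms, let $A$ be the event $\xi_1=\dots=\xi_{K/2+1}=1$. Outside $A$, the cycle consists of at most $K/2$ ones followed by a zero. In that case \eqref{eq:lattice} gives $y_\tau=0$ and $y_i>\frac94$ for $3\le i<\tau$, so the terms with $i\ge3$ vanish. On $A$, their sum is at most $2C_0^2\eta^2\tau^2$ in absolute value, by (G4) and \eqref{eq:lattice}. Since $\Prob(A)=2^{-K/2-1}$ and $\E\tau^4$ is bounded, we can fix $K$ with $2C_0^2\,\E[\tau^21_A]\le\frac1{80}$. Finally, choose $\eta_0$ so that the error $O(\eta^3)$ is at most $\eta^2/80$.
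\end{proof}

We keep this $K$ and $\eta_0$ from now on. The true iterates follow the model only approximately, so we need a robust form of the lemma. Given a cycle, call numbers $e_1,\dots,e_\tau$ \emph{$\delta$-close to the model at phase $s$} if there are $s_i\in\R$ and $z_i\ge0$, with $z_0=0$, such that for $1\le i\le\tau$
\begin{equation}\label{eq:close}
\begin{gathered}
|s_i-s|\le\delta,\qquad|e_i+\eta\,\partial_sG_{\xi_i}(s_i,z_i)|\le\delta,\\
|z_i+\eta\,\partial_yG_{\xi_i}(s_i,z_i)-(z_{i-1}+c_{\xi_i})_+|\le\delta .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:robust}
For every $\eta\in(0,\eta_0]$ there exist $N\in\mathbb N$, $\delta\in(0,1]$ and a function $Y(s)$ of $s$ and of the cycle, continuous in $s$, with the following properties.
\begin{enumerate}
\item $|Y(s)|\le4\tau^2$ and $\E Y(s)\ge\eta^2/20$ for all $s$.
\item Let $|e_i|\le4\tau$ for $1\le i\le\tau$. If $\tau\le N$, assume also that these numbers are $\delta$-close to the model at phase $s$. Then $e_1+\dots+e_\tau\ge Y(s)$.
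\end{enumerate}
\end{lem}
\begin{proof}
Choose $N$ with $5\,\E[\tau^21_{\tau>N}]\le\eta^2/40$, and put $\delta:=\eta^2/(160N^2)$. Let $Y(s):=D(s)-\eta^2/40$ if $\tau\le N$, and $Y(s):=-4\tau^2$ otherwise. Since $|D(s)|\le\tau$, property (1) follows from Lemma~\ref{lem:drift}.

Property (2) is clear if $\tau>N$, so let $\tau\le N$. By (G2), the last inequality in \eqref{eq:close} holds with $s$ in place of $s_i$ and $2\delta$ in place of $\delta$. Comparison with \eqref{eq:model} gives $|z_i-y_i|\le|z_{i-1}-y_{i-1}|+2\delta$, whence $|z_i-y_i|\le2N\delta$. Therefore $|e_i+\eta\,\partial_sG_{\xi_i}(s,y_i)|\le4N\delta$, and $\sum e_i\ge D(s)-4N^2\delta=Y(s)$.
\end{proof}

\section{Divergence in the plane}

By the \emph{stochastic subgradient method} we mean the iteration $x_i=x_{i-1}-\lam_i\zeta(x_{i-1},\xi_i)$, where $\zeta(x,\xi)\in\partial f_\xi(x)$ is a measurable selection.

\begin{thm}[Divergence in the plane]\label{thm:plane}
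Assume that
\begin{enumerate}
\item $(\lam_i)$ is nonincreasing and $\sum\lam_i^2<\infty$,
\item $\sup_i i^{2/3}\lam_i=\infty$.
\end{enumerate}
Then there is an admissible problem on $\R^2$ with two Lipschitz marginal functions such that, for every starting point, the stochastic subgradient method converges almost surely to a minimizer, whereas the sequence \eqref{eq:sppa} is almost surely unbounded.
\end{thm}
\begin{proof}
The assumptions imply $\sum\lam_i=\infty$, since $\sum_{j\le i}\lam_j\ge i\lam_i$.

\emph{Step 1: the functions.} We superpose ratchets at scales $1=\ell_0\ge\ell_1\ge\ell_2\ge\dots$ with strengths $\eta_k\le\eta_0$, where $C_0\sum_{k\ge1}\eta_k\le1$. These parameters are chosen in Step~2. For $x=(u,v)$ put
\[
g_\xi(u,v):=\sum_{k\ge1}\eta_k\ell_k\,G_\xi^{\eta_k}\Big(\frac u{\sqrt{\ell_k}},\frac v{\ell_k}\Big),\qquad f_1:=-v+g_1,\qquad f_0:=K|v|+g_0 .
\]
The $k$-th summand vanishes for $v\le\ell_k/2$. Its derivatives in $u$ and $v$ are bounded by $C_0\eta_k\sqrt{\ell_k}$ and $C_0\eta_k$ respectively. Hence $g_\xi$ is Lipschitz and $C^1$, it vanishes with its gradient for $v\le0$, and
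\begin{equation}\label{eq:gbounds}
|\partial_ug_\xi|\le\sqrt{2v_+},\qquad0\le\partial_vg_\xi\le1 .
\end{equation}
By (G3), the $k$-th summand is $C_0\eta_k$-weakly convex, so $f_0$ and $f_1$ are $1$-weakly convex. Their mean
\[
F(u,v)=\tfrac12(K|v|-v)+\sum_{k\ge1}\eta_k\ell_k\,\psi(v/\ell_k)
\]
is convex, and $\Min F$ is the $u$-axis. The problem is thus admissible.

The vectors $\zeta(x,\xi)$ are bounded, and their mean over $\xi$ lies in $\partial F(x)$. Expanding the square shows that the subgradient iterates satisfy \eqref{eq:fejer} with $a_i=O(\lam_i^2)$. They converge by the last paragraph of the proof of Theorem~\ref{thm:conv}.

From now on $x_i=(u_i,v_i)$ denotes the sequence \eqref{eq:sppa}. If $v_i<0$, the optimality condition gives $v_i\ge v_{i-1}+\lam_i$. So $v_i\ge0$ from some deterministic time on, and after that time the optimality conditions read
\begin{equation}\label{eq:plane}
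u_i-u_{i-1}=-\lam_i\,\partial_ug_{\xi_i}(x_i),\qquad v_i+\lam_i\,\partial_vg_{\xi_i}(x_i)=(v_{i-1}+\lam_ic_{\xi_i})_+ .
\end{equation}
In particular $v_i\le(v_{i-1}+\lam_ic_{\xi_i})_+$. Since $(v-K\lam)_+\le|v-3\lam|$, we get
\[
\E[v_i^2\mid\cf_{i-1}]\le v_{i-1}^2-2\lam_iv_{i-1}+5\lam_i^2 .
\]
By Theorem~\ref{thm:rs}, $v_i\to0$ almost surely.

\emph{Step 2: the parameters.} For any $\eps,R>0$ there are arbitrarily small $\ell>0$ such that at least $R\ell^{-3/2}$ of the steps lie in $[\ell,(1+\eps)\ell]$. Otherwise, summing over $\ell=(1+\eps)^{-j}$ would give $\#\{i:\lam_i\ge t\}=O(t^{-3/2})$. This would mean $i=O(\lam_i^{-3/2})$, contrary to assumption~(2).

Put $\eta_1:=\eta_0$. Given $\eta_k$ and $\ell_{k-1}$, let $N_k,\delta_k$ be the constants of Lemma~\ref{lem:robust} for $\eta_k$, and put $\eps_k:=\delta_k/(4N_k^2+K+3)$. Choose $\ell_k\le\eps_k\ell_{k-1}$ and a block $I_k$ of $M_k$ consecutive indices such that
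\[
\ell_k\le\lam_i\le(1+\eps_k)\ell_k\quad(i\in I_k),\qquad M_k\ell_k^{3/2}\ge k\,\eta_k^{-4}.
\]
Then put $\eta_{k+1}:=\frac12\min\{\eta_k,\eps_k/C_0\}$. This ensures $C_0\sum_{j>k}\eta_j\le\eps_k$ and $C_0\sum_{j\ge1}\eta_j\le1$.

\emph{Step 3: one cycle.} Fix $k$ and omit it from the notation. Consider a cycle that starts on the $u$-axis and whose steps lie in $[\ell,(1+\eps)\ell]$. Number its iterates from $0$ to $\tau$, and put
\[
s_i:=u_i/\sqrt\ell,\qquad z_i:=v_i/\ell,\qquad e_i:=(u_i-u_{i-1})/\ell^{3/2}.
\]
By Lemma~\ref{lem:return}, $v_i\le2\ell\tau$ and the cycle ends on the axis. By \eqref{eq:gbounds} and \eqref{eq:plane}, $|e_i|\le4\sqrt\tau\le4\tau$.

Suppose that $\tau\le N$. Then $v_i\le\ell_{k-1}/2$, so the summands of $g_\xi$ with index below $k$ do not enter \eqref{eq:plane}. Those with index above $k$ contribute at most $\eps\sqrt\ell$ to $\partial_ug_\xi$ and at most $\eps$ to $\partial_vg_\xi$. With $s=s_0$, the three errors in \eqref{eq:close} are therefore at most $4N^2\eps$, $3\eps$ and $(K+3)\eps$. Each of these is at most $\delta$. Whatever the value of $\tau$, Lemma~\ref{lem:robust} now gives
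\begin{equation}\label{eq:gain}
u_\tau-u_0\ge\ell^{3/2}\,Y(s_0).
\end{equation}

\emph{Step 4: one block.} Write $I_k=\{a+1,\dots,a+M\}$. To study this block we may replace all later steps by $\ell$, as this does not affect the iterates in the block. All limits below are taken as $k\to\infty$. Note that $a\to\infty$ and $M\ell\to\infty$.

Let $\sigma$ be the first index $i\ge a$ with $v_i=0$. If $\sigma>a+n$, then
\[
0<v_{a+n}\le v_a+2\ell\,(W_{a+n}-W_a).
\]
The walk $W$ has negative drift, and $v_a\to0$. Hence $\sigma$ is finite almost surely, and $\Prob(\sigma\le a+M/2)\to1$.

Consider the first $m:=\lfloor M/(4\E\tau)\rfloor$ cycles after $\sigma$. By the law of large numbers, their total length is at most $M/2$ with probability tending to $1$. Each of them starts on the axis, so by \eqref{eq:gain} they increase $u$ by at least $\ell^{3/2}(Y_1+\dots+Y_m)$. Conditionally on the past, each $Y_j$ has mean at least $\eta^2/20$ and second moment at most $16\,\E\tau^4$. Chebyshev's inequality for martingales gives
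\[
\Prob\big(Y_1+\dots+Y_m<m\eta^2/40\big)=O\big(1/(m\eta^4)\big)=O(1/k).
\]
For large $k$ we have $\ell^{3/2}m\eta^2/40\ge ck$, with $c>0$ independent of $k$. Thus $\Prob(\sup_i|u_i|\ge ck/2)\to1$, and so $\sup_i|u_i|=\infty$ almost surely.
\end{proof}

Some lack of smoothness is needed here. If the marginal functions on $\R^d$ have uniformly bounded and uniformly Lipschitz gradients, an implicit step differs from an explicit one by $O(\lam_i^2)$, and \eqref{eq:fejer} holds with $a_i=O(\lam_i^2)$.

\section{Sharpness of the step size condition}

In Theorem~\ref{thm:plane} the strengths $\eta_k$ are summable, which is why the construction misses $\lam_i=i^{-2/3}$. Its iterates also still approach $\Min F$. We now use a single ratchet of fixed strength, whose scale shrinks along the valley at the pace of the algorithm. In the plane this would destroy the convexity of $F$, so we bend the valley around a disc.

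Let $X$ be the universal cover of the plane with the open unit disc removed. In coordinates, $X=\{(u,v):u\in\R,\ v\ge0\}$ with the length metric of $r^2\mathrm{d}u^2+\mathrm{d}v^2$, where $r:=1+v$. A flat surface with smooth boundary is locally CAT(0) \cite{abb}. By the Cartan--Hadamard theorem \cite[II.4.1]{bh}, $X$ is a locally compact Hadamard space. So is $X\times\R$, on which we use coordinates $(u,v,w)$.

A geodesic of $X$ is a $C^1$ curve made of a straight segment, an arc of the boundary and another segment, any of which may be absent. Along a geodesic of $X\times\R$, the quantities $\dot w$, $r^2\dot u$ and $\nu^2:=\dot v^2+r^2\dot u^2$ are therefore constant. On the arc $\ddot u=\ddot v=0$, and on the segments
\begin{equation}\label{eq:geo}
\ddot v=r\dot u^2,\qquad\ddot u=-2\dot u\dot v/r,\qquad\text{so that}\qquad\dot u^2,\ |\ddot u|,\ |\ddot v|\le\nu^2 .
\end{equation}

\begin{thm}[Sharpness]\label{thm:main}
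Assume that
\begin{enumerate}
\item $(\lam_i)$ satisfies \eqref{eq:pj} and $\sum\lam_i^2<\infty$,
\item $\sum\lam_i^{3/2}=\infty$.
\end{enumerate}
Then there are an admissible problem on $X\times\R$ with two marginal functions and a starting point such that, with positive probability, the sequence \eqref{eq:sppa} satisfies
\[
d(x_i,x_0)\to\infty\qquad\text{and}\qquad\inf_i\dist(x_i,\Min F)\ge\tfrac12 .
\]
\end{thm}
\begin{proof}
Put $\eta:=\eta_0$ and $\alpha:=\eta^2/(40\,\E\tau)$, and take $N,\delta,Y$ from Lemma~\ref{lem:robust}. We use a small number $\eps\in(0,\frac12]$, fixed in Step~4, and a large index $n_0$ depending on it. Constants implied by $O(\cdot)$ depend only on $C_0$, $K$ and $N$.

\emph{Step 1: the scale.} The phase of the iterate is meant to keep up with the schedule
\[
\bar s_n:=\alpha\sum_{n_0<i\le n}\lam_i,\qquad n\ge n_0,
\]
which tends to infinity. Take the piecewise affine function with value $\log\lam_n$ at $\bar s_n$, extended by a constant to the left of $0$. By \eqref{eq:pj}, $\lam_{n+1}/\lam_n=1+o(\lam_{n+1})$, so its Lipschitz constant tends to $0$ as $n_0\to\infty$. Let $\omega$ be its convolution with a fixed mollifier. If $n_0$ is large, then $|\omega'|,|\omega''|\le\eps$ and $\omega\le0$, and for all $n\ge n_0$
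\begin{equation}\label{eq:omega}
|\omega(\bar s_n)-\log\lam_n|\le\eps,\qquad\lam_n\le\eps,\qquad|1/\lam_{n+1}-1/\lam_n|\le\eps .
\end{equation}
Let $U(s):=\int_0^se^{\omega(t)/2}\,\mathrm{d}t$. Then $U(\bar s_n)\ge\alpha e^{-\eps}\sum_{n_0<i\le n}\lam_i^{3/2}\to\infty$ by assumption~(2). Thus $U$ is a diffeomorphism of $\R$. Let $s(u)$ be its inverse and put $\ell(u):=e^{\omega(s(u))}\le1$. With $\omega',\omega''$ evaluated at $s(u)$,
\begin{equation}\label{eq:ell}
s'=\ell^{-1/2},\qquad s''=-\frac{\omega'}{2\ell},\qquad\ell'=\omega'\sqrt\ell,\qquad\ell''=\omega''+\tfrac12(\omega')^2 .
\end{equation}

\emph{Step 2: the functions.} With $y:=v/\ell(u)$, put $g_\xi(u,v):=\eta\,\ell(u)\,G_\xi(s(u),y)$. This function is nonnegative and vanishes near the boundary, and
\begin{equation}\label{eq:dg}
\partial_vg_\xi=\eta\,\partial_yG_\xi,\qquad\partial_ug_\xi=\eta\sqrt\ell\,\big[\partial_sG_\xi+\omega'\,(G_\xi-y\,\partial_yG_\xi)\big].
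\end{equation}

The next term keeps $\Min F$ away from the iterates. Fix a smooth convex function $\phi$ with bounded second derivative, such that $\phi=0$ on $(-\infty,0]$ and $0<\phi'\le1$ on $(0,\infty)$. Put
\[
b(u,w):=\sum_{j\ge1}\beta_j\,\phi(w-u/j),\qquad B(u):=\sum_{j\ge1,\ j>u}\beta_j .
\]
We choose the numbers $\beta_j>0$ so small that
\begin{equation}\label{eq:B}
B(u)\le\eps\sqrt{\ell(u)}\quad(u\in\R),\qquad\sum_{i>n_0}\lam_i\,B\big(U(\bar s_i-2)\big)\le\tfrac12 .
\end{equation}
This is possible because, for each $j$, we have $\inf_{u<j}\ell(u)>0$, and $U(\bar s_i-2)<j$ for only finitely many $i$. Note that $\sum\beta_j\le\frac12$ and $\partial_wb\ge0$. Moreover, $|\partial_ub|\le B(u)$ and $\partial_wb\le B(u)$ whenever $w\le1$.

Define
\[
f_1:=-v+g_1+b,\qquad f_0:=Kv+v^2+g_0 .
\]
All terms are Lipschitz except $v^2$, and $v^2$ satisfies \eqref{eq:growth} with $p=(0,0,0)$. The mean
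\[
F=\tfrac{K-1}2\,v+\tfrac12v^2+\tfrac12(g_0+g_1)+\tfrac12b
\]
is nonnegative and vanishes at $p$. As $b>0$ for $w>0$, we have $\Min F\subset\{w\le0\}$.

We now check the convexity conditions. First let $u$ and $v$ be affine functions of a parameter. Differentiating $\ell y=v$ twice gives $\ell\ddot y+2\dot\ell\dot y=-\ddot\ell y$. Hence
\[
\eta^{-1}\ddot g_\xi=\big[\ell''(G_\xi-y\,\partial_yG_\xi)+(2\ell's'+\ell s'')\,\partial_sG_\xi\big]\dot u^2+\ell\,D^2G_\xi\big((\dot s,\dot y),(\dot s,\dot y)\big).
\]
By \eqref{eq:ell}, (G2) and (G3), the right-hand side is at least $-4C_0\dot u^2$. On a segment of a geodesic, $\ddot g_\xi$ has the additional terms $\ddot u\,\partial_ug_\xi+\ddot v\,\partial_vg_\xi$. So \eqref{eq:geo} and \eqref{eq:dg} give $\ddot g_\xi\ge-7C_0\eta\nu^2\ge-\nu^2/2$ there. Similarly $\ddot b\ge-\nu^2/2$, since $b$ is convex in the coordinates $(u,w)$.

For a function $h(v)$, the second derivative on a segment is $h''\dot v^2+(h'/r)\,r^2\dot u^2$. This is at least $-\nu^2$ for $h=-v$, at least $0$ for $h=Kv+v^2$, and at least $\nu^2$ for $h=\frac{K-1}2v+\frac12v^2$. Altogether, $\ddot f_\xi\ge-2\nu^2$ and $\ddot F\ge0$ on the segments. On the arc only $b$ can be nonzero, and $\ddot b\ge0$. All these functions are $C^1$ along geodesics. So $f_0,f_1$ are $2$-weakly convex, $F$ is convex, and the problem is admissible.

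\emph{Step 3: one step.} Let $x=(u,v,w)$ with $w\le1$, let $\lam\le\frac14$, and write $J_\lam^\xi x=x^+=(u^+,v^+,w^+)$. We claim that
\begin{gather}
0\le w-w^+\le\lam B(u^+),\label{eq:w}\\
u^+-u=-\kappa\lam\,\partial_uf_\xi(x^+)\quad\text{with}\quad(1+\max\{v,v^+\})^{-2}\le\kappa\le1,\label{eq:u}\\
0\le(v+\lam c_\xi)_+-v^+-\lam\,\partial_vg_\xi(x^+)\le2\lam v^++\lam^2 .\label{eq:v}
\end{gather}
Parametrize the geodesic from $x^+$ to $x$ on $[0,1]$. We use the first variation formula \cite[II.3.6]{bh} for $d(x,\cdot)^2$ at $x^+$.

Suppose that $v^+=0$. The geodesic has $\dot v(0)\ge0$, so increasing $v^+$ does not increase $d(x,\cdot)^2$ to first order. As $\partial_vf_1(x^+)=-1$, we must have $\xi=0$. Since $f_0$ vanishes on the boundary, $x^+$ is the nearest boundary point $(u,0,w)$. Comparison with $(u,t,w)$ for small $t>0$ gives $v\le\lam K$. The three claims follow.

Suppose that $v^+>0$. Then the initial velocity of the geodesic is $\lam\nabla f_\xi(x^+)$, that is,
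\[
\dot w=\lam\,\partial_wf_\xi(x^+),\qquad r^2\dot u=\lam\,\partial_uf_\xi(x^+),\qquad\dot v(0)=\lam\,\partial_vf_\xi(x^+).
\]
The first equation gives $w^+\le w\le1$ and then \eqref{eq:w}. The second gives \eqref{eq:u}, because $r$ is convex along geodesics. By \eqref{eq:dg} and \eqref{eq:B},
\begin{equation}\label{eq:du}
|\partial_uf_\xi(x^+)|\le\sqrt{\ell(u^+)}\le1,
\end{equation}
so $0\le\ddot v\le\lam^2$ by \eqref{eq:geo}. Hence $0\le v-v^+-\lam\,\partial_vf_\xi(x^+)\le\lam^2$. Since $\partial_vf_\xi(x^+)=-c_\xi+2(1-\xi)v^++\partial_vg_\xi(x^+)$, this shows that $v+\lam c_\xi>0$ and proves \eqref{eq:v}.

The bound \eqref{eq:du} holds in both cases. By \eqref{eq:ell}, the function $\sqrt\ell$ is $\frac\eps2$-Lipschitz. Between $u$ and $u^+$ it therefore differs from $\sqrt{\ell(u^+)}$ by at most $\frac\eps2\sqrt{\ell(u^+)}$. Now the mean value theorem, \eqref{eq:dg}, \eqref{eq:B} and \eqref{eq:u} give $|s(u^+)-s(u)|\le2\lam$ and
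\begin{equation}\label{eq:s}
\frac{s(u^+)-s(u)}\lam=-\eta\,\partial_sG_\xi\Big(s(u^+),\frac{v^+}{\ell(u^+)}\Big)+O(\eps+v+v^+).
\end{equation}

\emph{Step 4: one cycle.} Start at $x_0=(0,0,1)$, and write $x_i=(u_i,v_i,w_i)$. By \eqref{eq:w}, $w_i\le1$ for all $i$. For $i\ge n_0$ let $A_i:=s(u_i)-\bar s_i$ be the lead over the schedule.

Consider a cycle of length $\tau$ following a time $n\ge n_0$ with $v_n=0$. Call it \emph{short} if $\tau\lam_n\le\frac1{32}$. In a short cycle, \eqref{eq:omega} gives $|\lam_n/\lam_{n+i}-1|\le\eps/32$ for $i\le\tau$. Its steps thus lie in $[\frac23\lam_n,\frac43\lam_n]$. By \eqref{eq:v}, Lemma~\ref{lem:return} and the bound on the increments of $s$,
\begin{equation}\label{eq:short}
v_{n+\tau}=0,\qquad v_{n+i}\le2\tau\lam_n,\qquad|A_{n+i}-A_n|\le4\tau\lam_n\le\tfrac18\qquad(i\le\tau).
\end{equation}
Put $s_i:=s(u_{n+i})$, $z_i:=v_{n+i}/\ell(u_{n+i})$ and $e_i:=(s_i-s_{i-1})/\lam_n$. Then $|e_i|\le4$.

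Suppose in addition that $|A_n|\le1$. Then $|s_i-\bar s_n|\le2$, so $\ell(u_{n+i})=\lam_n(1+O(\eps))$ by \eqref{eq:omega}. If $\tau\le N$, we also have $|s_i-s_0|=O(\eps)$, $v_{n+i}=O(\eps)$ and $z_i=O(1)$. By \eqref{eq:s}, and by \eqref{eq:v} divided by $\lam_n$, all errors in \eqref{eq:close} at phase $s_0$ are then $O(\eps)$. We fix $\eps$ so that they are at most $\delta$. By Lemma~\ref{lem:robust}, every short cycle with $v_n=0$ and $|A_n|\le1$ satisfies
\begin{equation}\label{eq:lead}
A_{n+\tau}-A_n\ge\lam_n\big[Y(s(u_n))-2\alpha\tau\big].
\end{equation}

\emph{Step 5: keeping to the schedule.} Condition on the event $\xi_1=\dots=\xi_{n_0}=0$, which has positive probability. As $x_0$ minimizes $f_0$, we then have $x_{n_0}=x_0$ and $A_{n_0}=0$. Let $n_0<n_1<\dots$ be the times separating the subsequent cycles, and put $\tau_j:=n_{j+1}-n_j$. Let $Z_j:=Y(s(u_{n_j}))-2\alpha\tau_j$, with $Y$ evaluated on the cycle following $n_j$. The choice of $\alpha$ gives $\E[Z_j\mid\cf_{n_j}]\ge0$.

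The martingale
\[
M_m:=\sum_{j<m}\lam_{n_j}\big(Z_j-\E[Z_j\mid\cf_{n_j}]\big)
\]
has $\E M_m^2=O(\sum_{n\ge n_0}\lam_n^2)$, because the times $n_j$ are distinct. By Markov's inequality for $\tau_j^2$, the probability that $\tau_j\lam_{n_j}>\frac1{32}$ for some $j$ is also $O(\sum_{n\ge n_0}\lam_n^2)$. Take $n_0$ large. By Doob's inequality, with conditional probability at least $\frac12$ all cycles are short and $\sup_m|M_m|\le\frac14$. We work on this event. By \eqref{eq:short}, $v_{n_j}=0$ for all $j$.

We claim that $A_{n_m}\ge-1$ for all $m$. Otherwise take the first $m$ for which this fails, and the last $j<m$ with $A_{n_j}\ge0$. Then $A_{n_{j+1}}\ge-\frac18$ by \eqref{eq:short}. For $j<k<m$ we have $|A_{n_k}|\le1$, so \eqref{eq:lead} applies to the cycle following $n_k$. Hence
\[
A_{n_m}\ge-\tfrac18+M_m-M_{j+1}\ge-\tfrac58,
\]
a contradiction.

By \eqref{eq:short} it follows that $A_i\ge-2$, that is, $u_i\ge U(\bar s_i-2)$, for all $i\ge n_0$. Thus $d(x_i,x_0)\ge u_i\to\infty$. Since $B$ is nonincreasing, \eqref{eq:w} and \eqref{eq:B} give $w_i\ge\frac12$ for all $i$. As $\Min F\subset\{w\le0\}$, this finishes the proof.
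\end{proof}

\begin{cor}\label{cor:iff}
Let $(\lam_i)$ be square summable and satisfy \eqref{eq:pj}. Consider the following assertions about all admissible problems on locally compact Hadamard spaces and all starting points:
\begin{enumerate}
\item the sequence \eqref{eq:sppa} converges almost surely to a minimizer,
\item the sequence \eqref{eq:sppa} is almost surely bounded,
\item $\dist(x_i,\Min F)\to0$ almost surely.
\end{enumerate}
Each of them holds if and only if $\sum\lam_i^{3/2}<\infty$.
\end{cor}
\begin{proof}
Condition \eqref{eq:pj} gives $1/\lam_i=o(i)$, so $\sum\lam_i=\infty$. Now apply Theorems~\ref{thm:conv} and~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abb} S.~Alexander, I.~Berg and R.~Bishop, \emph{Geometric curvature bounds in Riemannian manifolds with boundary}, Trans. Amer. Math. Soc. 339 (1993), 703--716.

\bibitem{ad1} H.~Asi and J.~Duchi, \emph{Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity}, SIAM J. Optim. 29 (2019), 2257--2290.

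\bibitem{ad2} H.~Asi and J.~Duchi, \emph{The importance of better models in stochastic optimization}, Proc. Natl. Acad. Sci. USA 116 (2019), 22924--22930.

\bibitem{book} M.~Ba\v{c}\'ak, \emph{Convex analysis and optimization in Hadamard spaces}, De Gruyter, Berlin, 2014.

\bibitem{bacak} M.~Ba\v{c}\'ak, \emph{A variational approach to stochastic minimization of convex functionals}, Pure Appl. Funct. Anal. 3 (2018), 287--295.

\bibitem{bertsekas} D.~Bertsekas, \emph{Incremental proximal methods for large scale convex optimization}, Math. Program. 129 (2011), 163--195.

\bibitem{bh} M.~Bridson and A.~Haefliger, \emph{Metric spaces of non-positive curvature}, Springer, Berlin, 1999.

\bibitem{buttiker} M.~B\"uttiker, \emph{Transport as a consequence of state-dependent diffusion}, Z. Phys. B 68 (1987), 161--167.

\bibitem{dd} D.~Davis and D.~Drusvyatskiy, \emph{Stochastic model-based minimization of weakly convex functions}, SIAM J. Optim. 29 (2019), 207--239.

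\bibitem{lw} P.-L.~Loh and M.~Wainwright, \emph{High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity}, Ann. Statist. 40 (2012), 1637--1664.

\bibitem{nesterov} Yu.~Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program. 140 (2013), 125--161.

\bibitem{pischke1} N.~Pischke, \emph{Weak convergence of the stochastic proximal point method in metric spaces}, arXiv:2605.20805, 2026.

\bibitem{pischke2} N.~Pischke, \emph{Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature}, arXiv:2609.16439, 2026.

\bibitem{pp} N.~Pischke and T.~Powell, \emph{Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces}, arXiv:2605.06129, 2026.

\bibitem{pj} B.~Polyak and A.~Juditsky, \emph{Acceleration of stochastic approximation by averaging}, SIAM J. Control Optim. 30 (1992), 838--855.

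\bibitem{reimann} P.~Reimann, \emph{Brownian motors: noisy transport far from equilibrium}, Phys. Rep. 361 (2002), 57--265.

\bibitem{rm} H.~Robbins and S.~Monro, \emph{A stochastic approximation method}, Ann. Math. Statist. 22 (1951), 400--407.

\bibitem{rs} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing methods in statistics, Academic Press, New York, 1971, 233--257.

\bibitem{ss} S.~Shalev-Shwartz, \emph{SDCA without duality, regularization, and individual convexity}, in Proceedings of ICML, 2016.

\bibitem{ta} P.~Toulis and E.~Airoldi, \emph{Asymptotic and finite-sample properties of estimators based on stochastic gradients}, Ann. Statist. 45 (2017), 1694--1727.

\end{thebibliography}
\end{document}
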